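# Bilevel Bottleneck Transportation Problems: Optimal Exponential Rates and the Cost of Ties

Claude

*Autonomous unpublished manuscript*

**Abstract**

The bilevel bottleneck problem of Mathur and Puri is studied over a transportation table with $p$ sources, in which the leader controls $d$ routes. No rank condition is placed on the leader's columns. The problem is solved in time $2^p$, and also in time $3^d$, up to polynomial factors. Under the Strong Exponential Time Hypothesis neither base can be lowered. More generally, if the follower's matrix is totally unimodular and the leader's columns are integral with absolute sums at most $\kappa$, the best base for $d$ under that hypothesis is exactly $2\kappa+1$. In these results the follower resolves ties in the leader's favour. If ties are resolved against the leader, the transportation problem is solved in time $p^{O(p)}$ or $d^{O(d)}$, up to polynomial factors. Under the Exponential Time Hypothesis these exponents are optimal up to a constant factor.

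## 1. INTRODUCTION

In the time minimizing transportation problem of Hammer [8], a schedule is judged by the slowest route it uses. Mathur and Puri [13] placed such bottleneck functions at both levels of a bilevel program. They proved that some extreme point of the constraint region is optimal, and located one by ranking extreme points. They closed by asking for more efficient methods.

Ranking is expensive even on very narrow tables. Take two sources of supply $k$, $2k$ unit demands, and equal coefficients in the leader's objective. The first step of the method of [13] then lists $\binom{2k}{k}$ extreme points.

A polynomial method cannot be expected in general. Gassner and Klinz [7] proved most versions of the bilevel assignment problem NP-hard. Fischer, Muluk and Woeginger [5] settled the remaining version, which has bottleneck objectives at both levels and a cooperative follower. McCormick [14] proved the hardness of a related containment problem for network polyhedra. Bilevel spanning trees with bottleneck objectives are treated by Buchheim et al. [2], and another bilevel time minimizing transportation model by Sonia et al. [18].

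For linear objectives, Deng [3] gave a polynomial algorithm when the follower has a fixed number of variables. Sugishita and Carvalho [19] proved NP-completeness when the leader has only one. In the tables considered here, the follower has arbitrarily many variables and constraints.

This paper determines how far ranking can be improved when a table has few sources, or when the leader controls few routes. The answer depends on the treatment of ties. It is observed in [13, Remark (h)] that the inner optimum need not be unique, and the model there selects the reply best for the leader. Selecting the worst reply changes the order of growth. The results are as follows, with polynomial factors omitted.

| Parameter | Favourable ties | Adverse ties |
|---|---|---|
| $p$ sources | $2^p$; no smaller base | $(2p)^p$; not $p^{o(p)}$ |
| $d$ routes of the leader | $3^d$; no smaller base | $(6d+3)^d$; not $d^{o(d)}$ |

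The lower bounds for favourable ties assume the Strong Exponential Time Hypothesis, and those for adverse ties the Exponential Time Hypothesis. They hold even for approximation within any constant factor, with the data written in unary. The lower bounds in $d$ require the rank assumption of [13] to be dropped.

Some of the tools are borrowed. Encoding groups of Boolean variables to obtain an exact base follows Lokshtanov, Marx and Saurabh [11], who also developed lower bounds of the form $k^{\Omega(k)}$ for other problems [12]. Taking code words from a level set of a convex function goes back to Behrend [1]. The ordering of sources in Theorem 5 is that of Dulmage and Mendelsohn [4].

Section 2 defines the problems. Sections 3 and 4 develop the algorithm, and Sections 5 and 6 prove the lower bounds.

## 2. DETAILS OF THE PROBLEM

Let
$$S=\{(X,Y): AX+BY=b,\ X\ge0,\ Y\ge0\},\qquad X\in R^d,$$
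be non-empty and bounded, with rational data and $b\neq0$. Each of the $n$ variables has positive coefficients $g,h,t$. The bottleneck functions $G,H,T$ are the largest values of $g,h,t$, respectively, over the positive variables. Put $F=G+H$.

A vector $Y$ with $(X,Y)\in S$ is a *completion* of $X$, and an $X$ which has a completion is a *policy*. Let $\mathcal R(X)$ be the set of completions minimizing $T(X,\cdot)$. The two problems, both taken over all policies, are
$$\min_X\ \min_{Y\in\mathcal R(X)}F(X,Y),\tag{P1}$$
$$\min_X\ \max_{Y\in\mathcal R(X)}F(X,Y).\tag{P1*}$$
The first is the problem of [13].

In a *transportation instance*, $S$ consists of the schedules of a balanced table with supplies $a_1,\dots,a_p$ and demands $b_j$. The leader owns $d$ routes $(i,j)$, and the follower owns the rest.

For an integer $\kappa\ge1$, an instance has *order* $\kappa$ if $B$ is totally unimodular, $A$ is integral, and every column of $A$ has absolute sum at most $\kappa$. An instance in which $(A\ B)$ is totally unimodular is also said to have order 1. Thus transportation instances have order 1.

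**Notations**

For a set $D$ of variables, $S(D)$ is the face of $S$ on which all other variables vanish, and $\Pi(D)$ is its projection on the $X$-space.

A *triple* $(\gamma,\eta,\tau)$ consists of one of the coefficients $g$, one of the coefficients $h$ and one of the coefficients $t$. It determines three sets of variables:
$$D=\{t\le\tau\},\qquad D^-=\{t<\tau\},\qquad E=\{g\le\gamma,\ h\le\eta\}.$$
A policy $X\in\Pi(D)$ is *safe* for the triple if every point $(X,Y)$ of $S(D)$ lies in $S(E)$.

**Assumptions**

In [13] the matrices $A$ and $B$ have full row rank. This plays no part in the extreme point theorem, and it would force $d$ to be at least the number of equations. It is not imposed here.

The lower bounds rest on the following hypotheses [9, 10].

*SETH.* For every $\delta>0$ there is an $s$ such that satisfiability of formulas with $N$ variables and clauses of at most $s$ literals cannot be decided in time $O(2^{(1-\delta)N})$.

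*ETH.* For some $\delta>0$, 3-SAT cannot be decided in time $O(2^{\delta N})$. By the sparsification lemma [10], $N$ may here count variables and clauses together.

The notation $O^*$ hides a polynomial in the input length whose degree does not depend on $p$ or $d$.

## 3. SOME RESULTS

**Theorem 1.** *The optimal value of (P1) is the least $\gamma+\eta$ over triples with $\Pi(D\cap E)\not\subseteq\Pi(D^-)$. The optimal value of (P1\*) is the least $\gamma+\eta$ over triples having a safe policy outside $\Pi(D^-)$.*

*Proof.* The follower's optimal value at $X$ is $\tau$ exactly when $X\in\Pi(D)\setminus\Pi(D^-)$. In that case $\mathcal R(X)=\{Y:(X,Y)\in S(D)\}$. Some optimal reply has $G\le\gamma$ and $H\le\eta$ exactly when $X\in\Pi(D\cap E)$. All optimal replies do so exactly when $X$ is safe. Finally, $\mathcal R(X)$ is convex, so one of its members has a support containing all the others. That member maximizes $G$ and $H$ together. ∎

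The next result describes the projections by few inequalities. It uses Gale's theorem [6], stated as follows. Let the nodes of a capacitated network have excesses $\xi$ of total zero. A flow removing these excesses exists if and only if, for every node set $W$, the total $\xi(W)$ is at most the capacity of the arcs leaving $W$.

**Theorem 2.** *Let $D$ be any set of variables.*

*(a) In an instance of order $\kappa$, $\Pi(D)$ is described by inequalities $cX\le\beta_c$ with $c\in\{-\kappa,\dots,\kappa\}^d$. They can be found in time $O^*((2\kappa+1)^d)$.*

*(b) In a transportation instance, $\Pi(D)$ is described by $2^p+O(n)$ explicit inequalities.*

*Proof.* (a) Let $B_D$ consist of the follower's columns in $D$. Then $X\in\Pi(D)$ if and only if $X\ge0$, $X$ vanishes outside $D$, and $b-AX$ lies in the cone generated by $B_D$. By Farkas' lemma, the last condition says that $y(b-AX)\le0$ throughout the polytope
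$$\{y: yB_D\le0,\ -1\le y\le1\}.$$
A totally unimodular system with integral right-hand side has integral extreme points [17, Chapter 19]. Hence only vectors $y$ with entries $0,\pm1$ are needed. For these, $yA$ is integral with entries of absolute value at most $\kappa$.

If $(A\ B)$ is totally unimodular, add the constraints $-1\le yA\le1$ to the polytope. The same argument gives $yA\in\{0,\pm1\}^d$.

One may therefore take $\beta_c=\max\{cX:(X,Y)\in S(D)\}$, which is a linear program. If $S(D)$ is empty, use $0\cdot X\le-1$.

(b) Let $a_i(X)$ and $b_j(X)$ be the supplies and demands left by the leader. Let $I_j$ be the set of sources joined to $j$ by a follower's route in $D$. By Gale's theorem, $X\in\Pi(D)$ if and only if $X\ge0$, $X$ vanishes outside $D$, all $b_j(X)\ge0$, and
$$\sum_{j:\,I_j\subseteq U}b_j(X)\le\sum_{i\in U}a_i(X)\quad\text{for every set $U$ of sources.}$$
These are the required inequalities. ∎

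The safe policies need not form a convex set. They are now expressed as a union of projections.

**Theorem 3.** *Consider an instance of order $\kappa$ and a triple with $S(D)\ne\emptyset$. For $c\in\{-\kappa d,\dots,\kappa d\}^d$, let $D_c$ be the set of variables which are positive at some maximizer of $cX$ over $S(D)$. The safe policies form the union of the sets $\Pi(D_c)$ with $D_c\subseteq E$.*

*Proof.* The maximizers form the face $S(D_c)$. If $X\in\Pi(D_c)$, then every $(X,Y)\in S(D)$ is a maximizer. So $X$ is safe when $D_c\subseteq E$.

Conversely, let $X$ be safe, and let $\Pi'$ be the face of $\Pi(D)$ having $X$ in its relative interior. This face is the set of maximizers of some linear function. By duality and Carathéodory's theorem, that function is a positive combination of at most $d$ normals from Theorem 2(a) whose inequalities are tight on $\Pi'$. Thus $\Pi'$ is the set of points of $\Pi(D)$ at which all these inequalities are tight. It is therefore also the set of maximizers of the sum $c$ of these normals, and $c\in\{-\kappa d,\dots,\kappa d\}^d$.

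So $\Pi'=\Pi(D_c)$. A linear map carries the relative interior of a convex set onto that of its image [15, Theorem 6.6]. Hence some $(X,Y)$ lies in the relative interior of $S(D_c)$. Its support is $D_c$, and safety gives $D_c\subseteq E$. ∎

For the rest of this section the instance is a transportation instance, and completions use only routes of $D$.

Given numbers $\pi_i$ on the sources, call a follower's route $(i,j)\in D$ *tight* if $\pi_i=\max\{\pi_{i'}:i'\in I_j\}$. Given a completion $Y$, say that there is a *step* $i\to i'$ through $j$ if $y_{ij}>0$ and $i'\in I_j$.

**Theorem 4.** *Let $Y$ be a completion of $X$.*

*(a) If $Y$ uses only tight routes, so does every completion of $X$.*

*(b) If a step $i\to i'$ through $j$ lies on a closed walk of steps, then some completion of $X$ uses $(i',j)$.*

*Proof.* (a) The sum $\sum\pi_iy_{ij}=\sum\pi_ia_i(X)$ is the same for all completions. It reaches the upper bound $\sum_{j:I_j\neq\emptyset} b_j(X)\max_{i\in I_j}\pi_i$ exactly when only tight routes are used.

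(b) For each step $u\to u'$ of the walk, through a destination $v$, move the same small amount from $(u,v)$ to $(u',v)$. All row and column totals are preserved, positive entries stay positive, and zero entries can only increase. The route $(i',j)$ is then in use. ∎

**Theorem 5.** *Consider a transportation instance and a triple. For $\pi\in\{1,\dots,p\}^p$, let $D_\pi$ consist of the leader's routes in $D\cap E$, together with the tight routes into those destinations all of whose tight routes lie in $E$. The safe policies form the union of the sets $\Pi(D_\pi)$.*

*Proof.* Let $X\in\Pi(D_\pi)$. By Theorem 4(a), every completion uses only tight routes. A destination with a tight route outside $E$ has no follower's route in $D_\pi$, so its remaining demand is zero. Hence $X$ is safe.

Conversely, let $X$ be safe, with a completion $Y$. Give distinct numbers from $\{1,\dots,p\}$ to the strong components of the graph of steps, so that no step increases the number. Let $\pi_i$ be the number of the component of $i$.

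If $y_{ij}>0$, then $(i,j)$ is tight. Any other tight route $(i',j)$ has $i'$ in the component of $i$. By Theorem 4(b) some completion uses it, so it lies in $E$. Therefore $(X,Y)\in S(D_\pi)$. ∎

## 4. ALGORITHM TO FIND OPTIMAL POLICIES FOR (P1) AND (P1\*)

Steps 1 to 3 are carried out for each of the at most $n^3$ triples with $S(D)\neq\emptyset$.

**Step 1.** Describe $\Pi(D^-)$ by Theorem 2.

**Step 2.** Form a list of candidate sets. For (P1), the only candidate is $D\cap E$. For (P1\*), take the sets $D_c\subseteq E$ of Theorem 3, or the sets $D_\pi$ of Theorem 5.

**Step 3.** For each candidate $D'$ and each inequality $cX\le\beta$ of Step 1, maximize $cX$ over $S(D')$. If the maximum exceeds $\beta$, record an optimal extreme point with the label $\gamma+\eta$.

**Step 4.** Return the policy of a recorded point with least label.

**Theorem 6.** *On instances of order $\kappa$, the algorithm solves (P1) in time $O^*((2\kappa+1)^d)$ and (P1\*) in time $O^*((2\kappa+1)^d(2\kappa d+1)^d)$. On transportation instances it also solves them in times $O^*(2^p)$ and $O^*((2p)^p)$, respectively.*

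*Proof.* Step 3 records a point for $D'$ exactly when $\Pi(D')\not\subseteq\Pi(D^-)$. Correctness follows from Theorems 1, 3 and 5. Each candidate is computed by at most $n+1$ linear programs. The stated times are the number of candidates multiplied by the number of inequalities. ∎

## 5. THE PROBLEM (P1): THE BASES ARE OPTIMAL

Fix an integer $\Gamma\ge2$. In this section and the next, every variable has $h=1$, and the leader's variables have $(t,g)=(1,1)$. Each construction lists certain routes. Every unlisted route belongs to the follower and has $(t,g)=(4,\Gamma)$. The only possible values of $F$ will be $2$ and $\Gamma+1$.

**Networks as tables**

It is convenient to describe a table by a network with two kinds of connections.

- An *arc* has a tail, a non-empty set of heads other than the tail, and a capacity. It carries non-negative amounts to its heads, of total at most its capacity. It is either *fast* or *slow*.
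- A *link* from $e'$ to $e$ carries an amount in a given interval $[-L',L]$, where $L,L'\ge0$.

Gale's theorem applies to such arcs if an arc is said to leave $W$ when its tail is in $W$ and some head is not. To see this, insert a new node after the tail and join it to the heads with unlimited capacity.

The table has one source for each node, and the following destinations.

- An arc becomes a destination whose demand is its capacity. The route from each head represents the flow to that head. It has $(t,g)=(2,\Gamma)$ for a fast arc and $(3,1)$ for a slow arc. The route from the tail represents unused capacity and has $(t,g)=(2,1)$.
- A link from $e'$ to $e$ becomes a destination of demand $L+L'$. A flow $f$ is represented by shipping $L'+f$ from $e$ and $L-f$ from $e'$. The first route belongs to the leader. The second has $(t,g)=(2,1)$.

The leader owns no other routes. The supply of a source is what it ships when all flows are zero. The source equations then express conservation of flow. So schedules on the listed routes correspond exactly to circulations.

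Finally, add two sources and two destinations with unit supplies and demands, joined by four routes of the follower. The routes of the first new source have $(t,g)=(2,\Gamma)$ and $(3,1)$. Both routes of the second have $(2,1)$.

**Theorem 7.** *For this table, (P1) has value 2 if and only if some choice of link flows extends to a circulation using slow arcs alone, but not to one using fast arcs alone.*

*Proof.* A schedule has $F=2$ exactly when it uses only routes with $g=1$. It then sends no flow on fast arcs. It also has $T=3$, because of the first added source. Such a schedule is optimal for the follower exactly when the same policy has no completion with $T=2$. A completion with $T=2$ exists exactly when the link flows extend by fast arcs alone. ∎

**A block of variables**

Put $\Delta=\kappa+1$. For $j=1,\dots,\kappa$ put $\sigma_j=(j-1)\Delta$ and $\varphi_j=\sigma_j+j$. For $0\le z\le\kappa\Delta$ define
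$$P(z)=\sum_j(z-\sigma_j)^+,\qquad Q(z)=\sum_j(z-\varphi_j)^+.$$
On $[\sigma_j,\sigma_j+\Delta]$, the function $(\kappa/\Delta)P-Q$ has slope $(\Delta-j)/\Delta$ for the first $j$ units and slope $-j/\Delta$ for the remaining $\Delta-j$ units. Hence
$$Q(z)\le(\kappa/\Delta)P(z),\quad\text{with equality exactly at the multiples of }\Delta.\tag{1}$$

A *block* has variables $z_1,\dots,z_\ell\in[-\kappa\Delta,\kappa\Delta]$ and *terminals* $e=(i,j,\pm)$, where $1\le i\le\ell$ and $1\le j\le\kappa$. For such a terminal write $z_e=\pm z_i$, $\sigma_e=\sigma_j$ and $\varphi_e=\varphi_j$.

The *weight* $\sum_iP(|c_i|\Delta)$ of a vector $c\in\{-\kappa,\dots,\kappa\}^\ell$ takes at most $\ell\kappa^2+1$ values. Let $\omega$ be a most frequent value, and $\mathcal K$ the set of vectors of that weight. Then
$$|\mathcal K|\ge(2\kappa+1)^\ell/(\ell\kappa^2+1).\tag{2}$$
Take $\ell$ large enough that $|\mathcal K|\ge2$, so that $\omega>0$. The *code word* of $c\in\mathcal K$ is
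$$U(c)=\{(i,j,\operatorname{sign}c_i):1\le j\le|c_i|\}.$$
Since $P$ is strictly increasing, no code word contains another.

Call $z$ *admissible* if $\sum_iP(|z_i|)\le\omega$. For a set $U$ of terminals put
$$v(U)=\max_{z\text{ admissible}}\ \sum_{e\in U}(z_e-\varphi_e),\qquad v^*=\kappa\omega/\Delta.$$
The number $v^*$ is an integer, because $\Delta$ divides $\omega$.

**Theorem 8.** *Every code word has $v(U)=v^*$. There is a $\mu\in(0,1]$, depending only on $\kappa$ and $\ell$, such that $v(U)\le v^*-\mu$ for every other $U$.*

*Proof.* For admissible $z$, (1) gives
$$\sum_{e\in U}(z_e-\varphi_e)\le\sum_iQ(|z_i|)\le\frac\kappa\Delta\sum_iP(|z_i|)\le v^*.$$
The last two inequalities are both equalities exactly when $z=\Delta c$ with $c\in\mathcal K$. No $\varphi_j$ is a multiple of $\Delta$. So the first is then an equality exactly when $U=\{e:z_e>\varphi_e\}=U(c)$. The maxima are attained and there are finitely many sets $U$, which gives $\mu$. ∎

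The same proof applies to a *one-sided block*. This has $\kappa=1$, variables $z_i\in[0,2]$, only the terminals $(i,1,+)$, and $c\in\{0,1\}^\ell$. In this case $|\mathcal K|\ge2^\ell/(\ell+1)$.

**Theorem 9.** *Assume SETH and let $0<\varepsilon<1$. No algorithm distinguishes the optimal values $2$ and $\Gamma+1$ of (P1), even with data in unary,*

*(a) on transportation instances in time $O^*((3-\varepsilon)^d)$;*

*(b) on transportation instances in time $O^*((2-\varepsilon)^p)$;*

*(c) on instances of any fixed order $\kappa$ in time $O^*((2\kappa+1-\varepsilon)^d)$.*

*Proof.* Take a formula with $N$ variables and $M\ge1$ non-empty clauses of at most $s$ literals. Put $u=\lfloor\log_2|\mathcal K|\rfloor$. Divide the variables into $q=\lceil N/u\rceil$ groups of size at most $u$. Give each group its own block, and represent the assignments of the group by distinct code words.

For each clause, consider all joint assignments of the groups it meets which satisfy it. For each such assignment, form the union of its code words. Let $\mathcal C$ be the list of all these unions, with repetitions. Choose a terminal $o_C$ in each $C\in\mathcal C$, and let $n_e$ count the members with $o_C=e$. Put
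$$\Lambda=\lceil|\mathcal C|/\mu\rceil,\qquad\Theta=\Lambda qv^*+M-1.$$

*The network.* The nodes are the terminals, two nodes $r,r'$, and a node $w_k$ for each block $k$. In each block there is a link from $(i,j,-)$ to $(i,j,+)$ carrying $\Lambda z_i$, for every $i$ and $j$. With one-sided blocks, the link to $(i,1,+)$ starts at $r$ instead. Thus the links give terminal $e$ the excess $\Lambda z_e$.

For $\kappa\ge2$, the $\kappa$ links belonging to $z_i$ must carry equal amounts. To arrange this, transfer the leader's routes on these links to the follower, with $(t,g)=(2,1)$. Then equate each of these shipments to one new variable $x_i$ of the leader. Adding unit rows keeps $B$ totally unimodular, and every column of $A$ has absolute sum $\kappa$. So the instance has order $\kappa$.

The arcs are as follows, where $e$ is any terminal and $k$ is its block.

| Slow arc | Capacity | Fast arc | Capacity |
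|---|---|---|---|
| $r\to e$ | $\infty$ | $r\to e$ | $\infty$ |
| $e\to r$ | $\Lambda\sigma_e$ | $e\to r$ | $\Lambda\varphi_e-n_e$ |
| $e\to w_k$ | $\infty$ | $e\to r'$ | $\infty$ |
| $w_k\to r$ | $\Lambda\omega$ | $r'\to r$ | $\Theta$ |
| | | $o_C\to C\setminus\{o_C\}$, for $C\in\mathcal C$ | $1$ |

Here $\infty$ stands for $\Lambda\kappa\Delta$ times the number of terminals, which bounds the excess of every node set. Arcs with no head or zero capacity are omitted. No capacity is negative, since $n_e\le\Lambda$.

*Slow arcs.* The link flows extend by slow arcs exactly when $z$ is admissible in every block. For necessity, apply Gale's condition to $w_k$ together with the terminals of block $k$ having $z_e>\sigma_e$. For sufficiency, send each positive excess directly to $r$ as far as capacity permits, send the rest through $w_k$, and fill the deficits from $r$.

*Fast arcs.* Suppose a node set $W$ violates Gale's condition for the fast arcs. If $r\in W$, then $W$ must contain all terminals, and its excess is zero. Hence $r\notin W$. The set $U$ of terminals in $W$ is then non-empty, and $r'\in W$.

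Let $\nu(U)$ count the members of $\mathcal C$ contained in $U$. Exactly $\sum_{e\in U}n_e-\nu(U)$ of the unit arcs leave $W$. The capacity leaving $W$ is therefore $\Lambda\sum_{e\in U}\varphi_e-\nu(U)+\Theta$. So the link flows fail to extend by fast arcs exactly when, for some set $U$ of terminals,
$$\Lambda\sum_{e\in U}(z_e-\varphi_e)+\nu(U)>\Theta.$$

*Correctness.* Let $U_k$ be the part of $U$ in block $k$. By Theorem 7, the optimal value is 2 exactly when some $U$ satisfies
$$\Lambda\sum_{k=1}^q v(U_k)+\nu(U)>\Lambda qv^*+M-1.\tag{3}$$
If some $U_k$ is not a code word, the left side is at most $\Lambda qv^*-\Lambda\mu+|\mathcal C|\le\Lambda qv^*$, and (3) fails.

If all $U_k$ are code words, (3) says that $\nu(U)\ge M$. No code word contains another, so each clause contributes at most one to $\nu(U)$. It contributes one exactly when the relevant $U_k$ represent assignments which together satisfy it. Hence (3) has a solution exactly when the formula is satisfiable.

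*Size.* Since $|\mathcal C|\le M|\mathcal K|^s$, the instance has polynomial size in unary for fixed $\kappa,\ell,s$. It has $d=q\ell$. By (2), $u/\ell\to\log_2(2\kappa+1)$ as $\ell\to\infty$. Thus $\ell$ and $\delta>0$ can be chosen, independently of $s$, so that
$$(2\kappa+1-\varepsilon)^\ell\le2^{(1-\delta)u}.$$
An algorithm as in (c) would then decide the formula in time $O^*(2^{(1-\delta)N})$ for every $s$, contrary to SETH. For $\kappa=1$ the instance is a transportation instance, which proves (a).

For (b), use one-sided blocks. Then $p=q(\ell+1)+4$ and $u/(\ell+1)\to1$, and the same argument applies. ∎

## 6. THE PROBLEM (P1\*): TIES ARE COSTLY

Theorem 5 searches through orderings of the sources, whereas Theorem 2(b) needs only their subsets. The following result shows that a search of the larger order is necessary.

**Theorem 10.** *Assume ETH. There is a $\delta>0$ such that no algorithm distinguishes the optimal values $2$ and $\Gamma+1$ of (P1\*) on transportation instances in time $O^*(p^{\delta p})$. This holds with data in unary and with exactly one route of the leader at each source, so that $d=p$.*

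*Proof.* In one-in-three satisfiability [16], each clause has three literals, of which exactly one must be true. A clause $x\vee y\vee z$ can be replaced by the one-in-three clauses $(\neg x,a,b)$, $(b,y,c)$, $(c,a',\neg z)$, with four new variables. So, under ETH, instances with at most $N$ variables and $N$ clauses cannot be decided in time $O(2^{\delta_0N})$, for some $\delta_0>0$.

*A system of equations.* Let $w$ be the least positive integer with $w4^w\ge N$, and put
$$k=4^w,\qquad K=2^w-1,\qquad R=2^w,\qquad\Phi=4^{w2^w}.$$
After adding dummy variables, divide the variables into $k$ groups of size $w$. Number the assignments of each group $0,\dots,K$. Divide the clauses into $R$ classes of size at most $w2^w$.

Let $f_{ei}(\theta)$ be the integer with one base-4 digit for each clause of class $e$. That digit is the number of literals of the clause made true by assignment $\theta$ of group $i$. Let $f_e^*$ have all these digits equal to one. All these numbers are less than $\Phi$. A clause has only three literals, so no carries occur on summing over the groups. The instance is therefore solvable exactly when there are $\theta_1,\dots,\theta_k\in\{0,\dots,K\}$ with
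$$\sum_{i=1}^k f_{ei}(\theta_i)=f_e^*,\qquad e=1,\dots,R.\tag{4}$$

Put $V=2R\Phi$. For $\lambda=1,\dots,K$ and $e=1,\dots,R$ define
$$\alpha^+_{ei\lambda}=\Phi+f_{ei}(\lambda)-f_{ei}(\lambda-1),\qquad\alpha^-_{ei\lambda}=\Phi,\qquad\alpha^\pm_{0i\lambda}=V-\sum_{e=1}^R\alpha^\pm_{ei\lambda}.$$
These are positive integers. For $e\ge1$ they satisfy
$$\sum_{\lambda\le\theta}\alpha^+_{ei\lambda}+\sum_{\lambda\le K-\theta}\alpha^-_{ei\lambda}=K\Phi+f_{ei}(\theta)-f_{ei}(0).\tag{5}$$

*The table.* Each group $i$ has four sources $u_i^+,u_i^-,v_i^+,v_i^-$. There are also *marker* sources $m_{e\lambda}$, for $0\le e\le R$ and $1\le\lambda\le K$. Call $\lambda$ the *level*. Order the markers linearly, so that greater levels are higher and $m_{0\lambda}$ is the highest marker of level $\lambda$.

The follower serves three kinds of destinations, each by two listed routes with $t=2$.

1. For each $i$, sign, $e\ge0$ and $\lambda$, there is a destination of level $\lambda$ and demand $\alpha^\pm_{ei\lambda}$, joined to $u_i^\pm$ and $m_{e\lambda}$.
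2. For each $i$, sign and $\lambda$, there is a destination of level $\lambda$ and demand $V$, joined to $v_i^\pm$ and $m_{0\lambda}$.
3. There is a *guard* of demand 1 for each ordered pair $(u_i^\pm,v_i^\pm)$, and for each pair consisting of a marker followed by the marker just below it. The guard is joined to the two members of its pair.

The route to a guard from the second member of its pair has $g=\Gamma$ and is called *bad*. All other listed routes have $g=1$.

The leader serves the following destinations.

4. For each $i$ there are two destinations of demand $KV$. One is joined to $u_i^+,u_i^-$, and the other to $v_i^+,v_i^-$.
5. For each $e\ge0$ there is a destination of demand $\rho_e$, joined to $m_{e1},\dots,m_{eK}$, where
$$\rho_e=f_e^*+\sum_i\big(K\Phi-f_{ei}(0)\big)\quad(e\ge1),\qquad\rho_0=2kKV-\sum_{e\ge1}\rho_e.$$

Since $0<\rho_e\le2kK\Phi$ for $e\ge1$, also $\rho_0>0$.

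Each $u_i^\pm$ and $v_i^\pm$ has supply $KV$. The supply of a marker is the total demand of its destinations of kinds 1 and 2. In addition, the first member of each guard pair receives one extra unit. The table is balanced, and each source has exactly one route of the leader.

If a policy has no completion on the listed routes, every reply has $G=\Gamma$. Otherwise its optimal replies are exactly its completions on the listed routes. Hence (P1\*) has value 2 exactly when some policy has such completions and none of them uses a bad route. Below, Theorem 4 is applied with $D$ equal to the set of listed routes.

*A solution of (4) gives such a policy.* Put $\theta_i^+=\theta_i$ and $\theta_i^-=K-\theta_i$. Extend the order of the markers to all sources, placing $u_i^\pm$ and $v_i^\pm$ above the markers of level at most $\theta_i^\pm$ and below the other markers. Place $u_i^\pm$ above $v_i^\pm$.

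Serve every destination of kinds 1 to 3 entirely from its higher source, and let the leader ship what remains at each source. Both $u_i^\pm$ and $v_i^\pm$ have $(K-\theta_i^\pm)V$ left, so the demands of kind 4 are met. A marker has left exactly what the other sources ship to its destinations of kinds 1 and 2. By (4) and (5), the demands $\rho_e$ with $e\ge1$ are met. The demand $\rho_0$ is then met by balance.

No bad route is used. By Theorem 4(a), with $\pi$ the position in the order, this is the only completion on the listed routes.

*Such a policy gives a solution of (4).* Take a completion on the listed routes. Every guard is served by the first member of its pair. For a source $a$, let $y(a)$ be its total shipment to destinations of kinds 1 and 2. The demands of kind 4 give
$$y(u_i^+)+y(u_i^-)=KV=y(v_i^+)+y(v_i^-).\tag{6}$$
Let $\theta_i^\pm$ be the greatest level at which $v_i^\pm$ ships to a destination of kind 2, or zero if there is none. Then $y(v_i^\pm)\le\theta_i^\pm V$.

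It is claimed that $u_i^\pm$ alone serves all its destinations of kind 1 with level $\lambda\le\theta_i^\pm$. Otherwise some marker $m_{e\lambda}$ ships to one of them, and there is a closed walk of steps
$$u_i^\pm\to v_i^\pm\to m_{0\theta_i^\pm}\to\cdots\to m_{e\lambda}\to u_i^\pm.$$
Here the first step, and the steps descending through the markers, pass through guards. By Theorem 4(b), some completion uses the bad route from $v_i^\pm$. This contradiction proves the claim.

The destinations of $u_i^\pm$ at one level have total demand $V$, so $y(u_i^\pm)\ge\theta_i^\pm V$. By (6),
$$KV=y(v_i^+)+y(v_i^-)\le(\theta_i^++\theta_i^-)V\le y(u_i^+)+y(u_i^-)=KV.$$
Thus $\theta_i^-=K-\theta_i^+$, and $u_i^\pm$ ships nothing at levels above $\theta_i^\pm$.

For $e\ge1$, it follows from (5) that the markers $m_{e1},\dots,m_{eK}$ leave the leader a total of
$$\sum_i\big(K\Phi+f_{ei}(\theta_i^+)-f_{ei}(0)\big).$$
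This must equal $\rho_e$. Hence the numbers $\theta_i^+$ solve (4).

*Size.* There are $p=4k+(R+1)K=5k-1$ sources, so $p\log p=O(N)$. There are $O(k^2)$ destinations, and all numbers are at most $2^{O(\sqrt k\log k)}$. The instance can therefore be written in unary in time $2^{o(N)}$. For small enough $\delta$, an algorithm with running time $O^*(p^{\delta p})$ would decide the original instance in time $O(2^{\delta_0N})$. ∎

## 7. CONCLUDING REMARKS

(i) The lower bounds in terms of $p$ hold under all the standing assumptions of [13]. The follower's times already exceed the leader's. To obtain the rank conditions, add four sources and four destinations with zero supplies and demands. Split the sixteen routes between them into two Hamiltonian cycles, one for each player. Give each player a new route at every old source and destination. Each player's routes then form a connected spanning graph containing a cycle. After the redundant equation is deleted, $A$ and $B$ have full row rank and more columns than rows.

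(ii) If the supplies and demands are integers, the points recorded for (P1) are integral. The follower's optimal time at an integral policy is also attained by an integral reply. So the results on (P1) for transportation instances remain true when shipments must be integral.

(iii) Sums and products of more than two bottleneck functions are proposed in [13] as objectives for the leader. Theorem 6 covers any fixed number of them, since each further function adds one threshold and a factor $n$ to the running time.

(iv) The constant $\delta$ in Theorem 10 has not been determined. Theorem 6 shows that it cannot exceed 1. The constructions use unequal supplies, so they do not settle the corresponding rates for assignment problems.

**Example.** Take two sources of supply 2, and three destinations with demands $2,1,1$. The leader owns the two routes to destination 1, with $t=g=1$. It ships $2-x$ from source 2 and $x$ from source 1. All the follower's times are 2, all $h$ are 1, and
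$$g_{12}=1,\qquad g_{13}=3,\qquad g_{22}=5,\qquad g_{23}=1.$$
At $x=1$ the follower may use only $(1,2)$ and $(2,3)$. So (P1) has value 2.

For every $0<x<2$, however, the follower may equally well use all four of its routes, which gives $F=6$. At $x=2$ it must use $(2,2)$, and again $F=6$.

For $\pi=(2,1)$ the tight routes are $(1,2)$ and $(1,3)$. With the triple $(3,1,2)$, Theorem 5 yields the safe policy $x=0$. This policy is optimal for (P1\*), with value 4.
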